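# Two-sided (Inverse Modified) Error Estimates for Implicitly-templated ODE-nets from the Training Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE-net templated on an unrolled implicit Runge–Kutta scheme is known to approximate an inverse modified differential equation (IMDE) if, on a complex ball, the network is analytic and bounded and its residual is small. Training checks neither condition. We remove both and prove a converse. For bounded networks, smooth or not, and finitely many real training points, the distance to the truncated IMDE is equivalent to the training loss plus the distance of the network from polynomials of degree $n$, up to a remainder $e^{-\gamma n}$. If $\tau$ is the data step plus the fill distance of the data, $n$ can be of order $\tau^{-1/2}$ on the whole domain and of order $\tau^{-1}$ for the interior error. Both orders are optimal. We also bound the mean-square error by the mean-square training loss and show that a penalized loss gives quasi-optimal approximations of the IMDE. All constants are uniform in the number of fixed-point or Newton–Raphson iterations and in the number of solver steps.

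**Key words.** ODE-nets, unrolled implicit schemes, inverse modified equations, a posteriori estimates, norming sets

**MSC codes.** 65L09, 65L06, 65L70, 41A17

## 1. Introduction

An ODE-net identifies an unknown vector field $f$ from snapshots of its flow. A network $f_\theta$ is inserted into a numerical integrator and adjusted until the integrator reproduces the observations [6, 18]. The integrator leaves a bias in the result. This bias is described by the inverse modified differential equation $f_h$, whose numerical solution is formally the exact flow of $f$ [5, 22].

Zhu, Bertalan, Zhu, Tang and Kevrekidis [21, Theorem 3.1] justified this description for implicit Runge–Kutta schemes whose stage equations are unrolled by fixed-point or Newton–Raphson iteration. For a small data step $\Delta t$ and a suitable truncation $f_h^K$, they proved
$$
\|f_\theta(x)-f_h^K(x)\|\le \frac{e}{e-1}\,\mathcal L_{\mathbb C}+Ce^{-\gamma/\Delta t^{1/q}},\tag{1.1}
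$$
where the exponent supplied by their proof satisfies $q>7$.

Two hypotheses separate (1.1) from actual training. First, $f_\theta$ must be analytic, with a fixed bound, on a complex ball. This excludes ReLU networks, and tanh networks with poles close to the real domain. Second, $\mathcal L_{\mathbb C}$ is the supremum of the residual over a complex ball, whereas training sees finitely many real points. Both requirements are named as limitations in [22, Section 4].

In this paper we keep the hypothesis of [21] on the true field and remove these two. The network need only be bounded on a real cube and, in the Newton–Raphson case, have a Jacobian that is small relative to $1/h$. Let $\mathcal L_{\max}$ be the largest residual at a training point, and let $E_n(f_\theta)$ be the distance of the network from polynomials of degree $n$. If the data and the step resolve such polynomials, we prove that
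$$
\|f_\theta-f_h^K\|\asymp \mathcal L_{\max}+E_n(f_\theta)\qquad\text{up to }O(e^{-\gamma n}).\tag{1.2}
$$
The right side depends only on the data and the trained network. Since the estimate is two-sided, it gives a necessary and sufficient condition for having learned the IMDE.

Specializing to analytic networks recovers (1.1) with a real loss, a constant arbitrarily close to $1$, and a smaller remainder. With $\tau$ equal to $\Delta t$ plus the fill distance of the data, the remainder is $e^{-\gamma/\sqrt\tau}$ up to the boundary and $e^{-\gamma/\tau}$ in the interior. We show that neither power of $\tau$ can be improved. We also treat the mean-square loss and random training data.

### 1.1. Related works

Estimate (1.1) extends the result of [22] for exactly evaluated Runge–Kutta methods. The closest result with a real loss is due to Zhu, Wu and Tang [23]. It concerns linear multistep methods, whose residual is affine in the network. They bound an $L^1$ error by a real $L^2$ population loss plus $e^{-\gamma/h^{2/5}}$, assuming analytic-type bounds on a growing number of derivatives of the network. Their estimate for $N$ samples in dimension $D$ contains a term $N^{-1/(2D)}$. Grid errors for multistep methods are analyzed in [10, 14], and identifiability from solution sets in [15]. We know of no earlier IMDE estimate that is two-sided or that dispenses with regularity of the network.

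Several of our tools are established ones. The truncation lemma uses Cauchy estimates on shrinking domains, as in backward error analysis [2, 12, 17]; an exponentially small defect for multistep IMDEs appears in [23]. The passage from points to domains uses norming sets [4, 13], as do sampling inequalities [19], and the norm equivalences of least-squares theory [7, 8]. A square-root barrier is known for stable approximation of analytic functions from equispaced samples [1, 16]. Our lower bound shows that the time step creates such a barrier even when the residual is known at every point of the cube. Finally, supplementing a loss by further computable terms to obtain a reliable and efficient estimator is familiar for neural PDE solvers [3, 11].

## 2. Problem setup

Let $\phi_t$ be the flow of $\dot y=f(y)$ in $\mathbb R^D$. The data are the pairs $(x,\phi_{\Delta t}(x))$ with $x$ in a nonempty set $X$. The solver takes $s$ steps of size $h=\Delta t/s$.

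Fix real Runge–Kutta coefficients $a_{ij},b_i$ with $\sum_i b_i=1$, and an iteration number $L\ge0$. One unrolled step for a field $g$ is
$$
\begin{aligned}
v_i^0&=y,\\
v_i^l&=y+h\sum_j a_{ij}\big[g(v_j^{l-1})+\chi\,g'(v_j^{l-1})(v_j^l-v_j^{l-1})\big],\qquad 1\le l\le L,\\
\Phi^L_{h,g}(y)&=y+h\sum_i b_i\,g(v_i^L).
\end{aligned}\tag{2.1}
$$
Here $\chi=0$ gives fixed-point iteration and $\chi=1$ gives Newton–Raphson iteration. For a nonsmooth network, $g'$ denotes the matrix field that the solver uses as its Jacobian, such as the output of automatic differentiation. We never use that $f_\theta'$ is a derivative.

We write $\|\cdot\|$ for the maximum norm and its induced operator norms, $|\cdot|$ for the Euclidean norm, and $\|g\|_S=\sup_S\|g\|$. The residual is
$$
w(x)=\frac{(\Phi^L_{h,f_\theta})^s(x)-\phi_{\Delta t}(x)}{\Delta t}.
$$
For $N$ data pairs, the loss minimized in [21] is $\mathcal L_{unrolled}=\sum_{x\in X}|w(x)|^2$. We use
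$$
\mathcal L_{\max}=\|w\|_X\le\mathcal L_{unrolled}^{1/2},\qquad
\mathcal L_{\rm rms}=(\mathcal L_{unrolled}/N)^{1/2}.
$$
The multi-step shooting loss of [21] contains these terms, so our upper bounds also apply to it. Statements about $\mathcal L_{\max}$ allow infinite $X$.

Let $\mathcal B_R=\{y\in\mathbb C^D:\|y\|<R\}$, $\mathcal Q_R=[-R,R]^D$ and $\mathcal Q(y,R)=y+\mathcal Q_R$. Throughout, we assume that
$$
f\text{ is analytic on }\mathcal B_{1+r},\qquad \|f\|_{\mathcal B_{1+r}}\le1,\qquad X\subset\mathcal Q_1 .\tag{2.2}
$$
The condition on $f$ is that of [21] in normalized units. A field bounded by $m$ on a ball of radius $r_1+r_2$ takes this form, with $r=r_2/r_1$, when length is measured in units of $r_1$ and time in units of $r_1/m$. The scheme (2.1) commutes with this rescaling.

Put
$$
\mu=\sum_i|b_i|,\qquad \kappa=\max\Big\{1,\max_i\sum_j|a_{ij}|\Big\},\qquad
\delta=(2\mu+4\kappa)\Delta t,\qquad \Omega=\mathcal Q_{1+\delta}.
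$$
A Borel function $f_\theta:\Omega\to\mathbb R^D$ is an *admissible network* if
$$
\|f_\theta\|_\Omega\le2,\qquad \chi\kappa h\,\|f_\theta'\|_\Omega\le\tfrac14 .\tag{2.3}
$$
The second condition is void for fixed-point iteration. For Newton–Raphson iteration it makes the linear systems in (2.1) solvable.

The letters $c,C,\gamma$ denote positive constants that depend only on $\mu,\kappa,r$ and may change from line to line. In particular they do not depend on $D,L,s,X$ or the network. Subscripts indicate any further dependence.

## 3. Inverse Modified Error Analysis

### 3.1. The IMDE of an unrolled scheme and its truncation

Write
$$
\Phi^L_{h,g}=\mathrm{id}+h\big(g+\mathcal N_h[g]\big),\qquad
\mathcal N_h[g](y)=\sum_i b_i\big(g(v_i^L)-g(y)\big),\qquad
\varphi_h=\frac{\phi_h-\mathrm{id}}h .
$$
The IMDE is the formal series $f_h=\sum_{k\ge0}h^kf_k$ satisfying $\Phi^L_{h,f_h}=\phi_h$, that is,
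$$
f_h=\varphi_h-\mathcal N_h[f_h].\tag{3.1}
$$
Since $v_i^L-y=O(h)$, the coefficient of $h^k$ in $\mathcal N_h[f_h]$ involves only $f_0,\dots,f_{k-1}$ and their derivatives. Thus (3.1) determines the $f_k$ uniquely, and $f_0=f$. We fix the truncation
$$
f_h^K=\sum_{k=0}^Kh^kf_k,\qquad K=\lfloor\gamma_0/h\rfloor,\qquad \gamma_0=\frac r{288\,e\mu\kappa}.
$$

**Lemma 3.1 (Truncation, uniformly in the iteration number).** *For $0<h\le\gamma_0$,*
$$
\|f_h^K\|_{\mathcal B_{1+r/2}}\le\tfrac32,\qquad
\|\Phi^L_{h,f_h^K}-\phi_h\|_{\mathcal B_{1+r/4}}\le3he^{-\gamma_0/h}.
$$
*If the unrolled scheme has order $p_0$, then $\|f_h^K-f\|_{\mathcal B_{1+r/2}}\le C_{p_0}h^{p_0}$.*

*Proof.* See Appendix A. ∎

### 3.2. Main results

Let $\mathcal P_n$ denote the real polynomials of total degree at most $n$, scalar or vector valued according to context. We always take $n\ge1$. Define
$$
\|g\|_*=\sup_\Omega\big(\|g\|+\chi h\|g'\|\big),\qquad
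E_n(g)=\min_{P\in\mathcal P_n}\|g-P\|_* .
$$
For fixed-point iteration, $\|\cdot\|_*$ is the supremum norm on $\Omega$.

The data enter through their norming constant
$$
\Theta_n=\sup\{\|p\|_{\mathcal Q_1}:\ p\in\mathcal P_n,\ \|p\|_X\le1\}\in[1,\infty].
$$
We call $X$ *$\rho$-dense* if $\mathcal Q(y,\rho)$ meets $X$ for every $y\in\mathcal Q_1$, and we write $\tau=\Delta t+\rho$.

**Theorem 3.2 (The training loss and $E_n$ characterize the distance to the IMDE).** *There are $c,C,\gamma>0$ such that the following hold for $\Delta t\le c$, every data set $X$ and every admissible network.*

*(a) If $\Theta_nn^2\Delta t\le c$, then*
$$
\|f_\theta-f_h^K\|_*\le\big(1+C\Theta_nn^2\Delta t\big)\Theta_n\mathcal L_{\max}+C\Theta_n\big(E_n(f_\theta)+e^{-\gamma n}\big).\tag{3.2}
$$

*(b) Conversely, if $n\Delta t\le1$, then*
$$
\mathcal L_{\max}+E_n(f_\theta)\le C\big(\|f_\theta-f_h^K\|_*+e^{-\gamma n}\big).\tag{3.3}
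$$

*(c) If $X$ is $\rho$-dense and $n^2\tau\le c$, then $\Theta_n\le1+4n^2\rho$ and*
$$
\|f_\theta-f_h^K\|_*\le(1+Cn^2\tau)\mathcal L_{\max}+C\big(E_n(f_\theta)+e^{-\gamma n}\big).\tag{3.4}
$$

*Proof.* See Appendix B.2. ∎

The upper and lower bounds use the same norm on the same domain, with constants independent of the dimension. No regularity of the network is needed because, in comparing the two numerical solutions, we differentiate only the IMDE and the true flow. The network is merely evaluated at its own stage values.

For the error away from the boundary, the degree can be much larger.

**Theorem 3.3 (Interior estimate).** *If $X$ is $\rho$-dense and $n\tau\le c$, then every admissible network satisfies*
$$
\|f_\theta-f_h^K\|_{\mathcal Q_{1/2}}\le(1+Cn\tau)\mathcal L_{\max}+C\big(E_n(f_\theta)+e^{-\gamma n/D}\big).\tag{3.5}
$$

*Proof.* See Appendix B.3. ∎

We turn to the normalized mean-square loss. Let $\|g\|_{L^2(S)}$ and $\|g\|_{\ell^2(X)}$ be the root mean squares of $|g|$ over a cube $S$ and over $X$. Thus $\mathcal L_{\rm rms}=\|w\|_{\ell^2(X)}$.

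**Theorem 3.4 (Mean-square training loss).** *Let $X$ have $N$ points, let $f_\theta$ be admissible, and put $u=f_\theta-f_h^K$.*

*(a) Let $0<\varepsilon\le1/4$ and $D^{3/2}n^2\Delta t\le c\varepsilon$. Suppose that*
$$
\big|\,\|p\|_{\ell^2(X)}-\|p\|_{L^2(\mathcal Q_1)}\big|\le\varepsilon\|p\|_{L^2(\mathcal Q_1)}\qquad\text{for all }p\in\mathcal P_n.\tag{3.6}
$$
*Then*
$$
\big|\,\mathcal L_{\rm rms}-\|u\|_{L^2(\mathcal Q_1)}\big|\le2\varepsilon\|u\|_{L^2(\mathcal Q_1)}+C\sqrt D\,\big(E_n(f_\theta)+e^{-\gamma n}\big).
$$

*(b) Let $\beta,\rho>0$. Suppose that each cube $\mathcal Q(y,\rho)$ with $y\in\mathcal Q_{3/4}$ contains at least $\beta N\rho^D$ points of $X$. If $n(\Delta t+\rho)\le c_D$, then*
$$
\|u\|_{L^2(\mathcal Q_{1/2})}\le C_D\big(\beta^{-1/2}\mathcal L_{\rm rms}+E_n(f_\theta)+e^{-\gamma_Dn}\big).
$$

*Proof.* See Appendix B.4. ∎

Let $d=\binom{n+D}{n}$. For independent uniform samples, (3.6) fails with probability at most $2d\exp(-\varepsilon^2N/(3d^2))$. This is [8, Theorem 1], combined with the bound $d^2$ from [7] for the sum of squares of the orthonormal Legendre basis. So for fixed $n$, part (a) needs a sample size only polynomial in $D$. The event (3.6) does not involve the network, and the conclusion holds for all admissible networks at once.

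For the networks considered in [21], the term $E_n(f_\theta)$ is absorbed by the remainder.

**Corollary 3.5 (Analytic networks).** *Let $f_\theta$ be analytic and bounded by $1$ on $\mathcal B_{1+r}$.*

*(a) If $X$ is $\rho$-dense, $0<\varepsilon\le1$ and $\tau\le c\varepsilon$, then*
$$
\|f_\theta-f_h^K\|_{\mathcal Q_1}\le(1+\varepsilon)\mathcal L_{\max}+Ce^{-\gamma\sqrt{\varepsilon/\tau}},\tag{3.7}
$$
$$
\|f_\theta-f_h^K\|_{\mathcal Q_{1/2}}\le(1+\varepsilon)\mathcal L_{\max}+Ce^{-\gamma\varepsilon/(D\tau)}.\tag{3.8}
$$

*(b) Let $X$ consist of $N$ independent samples from a density on $\mathcal Q_1$ that is bounded below by $\beta>0$. Let $\Delta t\le c_D$ and $N\ge C_{D,\beta}$. With probability at least $1-1/N$, all such networks satisfy*
$$
\|f_\theta-f_h^K\|_{L^2(\mathcal Q_{1/2})}\le C_{D,\beta}\Big(\mathcal L_{\rm rms}+\exp\Big[-\gamma_{D,\beta}\min\Big\{\frac1{\Delta t},\Big(\frac N{\log N}\Big)^{1/D}\Big\}\Big]\Big).\tag{3.9}
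$$

*Proof.* See Appendix B.5. ∎

Take $X=\mathcal Q_1$, $\rho=0$ and $\varepsilon=1/2$ in (3.7). Since $\mathcal L_{\max}\le\mathcal L_{\mathbb C}$ and $3/2<e/(e-1)$, this special case already gives (1.1), with $q=2$ and dimension-independent constants. Also, by Lemma 3.1, the upper bounds above become bounds for $f_\theta-f$ after adding $O(h^{p_0})$. This extends the convergence result [21, Theorem 3.4] to the present setting.

The difference between the boundary and interior rates cannot be avoided.

**Theorem 3.6 (Both rates are optimal).** *Let $D\ge2$, $s\ge2$ and $A\ge1$, and take any scheme (2.1). For all $\Delta t,\rho>0$ with $\tau\le c_A$, there are a finite $\rho$-dense set $X$, a constant field $f$ and a polynomial field $f_\theta$, both bounded by $1$ on $\mathcal B_{1+r}$, such that*
$$
\deg f_\theta\le C_A/\sqrt\tau,\qquad \|f_\theta-f_h^K\|_{\mathcal Q_1}\ge A\mathcal L_{\max}+e^{-C_A/\sqrt\tau}.
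$$
*There is another such choice for which*
$$
\deg f_\theta\le C_A/\tau,\qquad \|f_\theta-f_h^K\|_{\mathcal Q_{1/2}}\ge A\mathcal L_{\max}+e^{-C_A/\tau}.
$$
*If $\Delta t\ge\rho$, these fields satisfy the inequalities for every $X\subset\mathcal Q_1$.*

*Proof.* See Appendix B.6. ∎

Hence, whatever constant is allowed in front of the loss, the powers of $\tau$ in (3.7) and (3.8) are best possible. Since $E_n(f_\theta)=0$ for $n\ge\deg f_\theta$, so are the ranges $n=O(\tau^{-1/2})$ in (3.4) and $n=O(\tau^{-1})$ in (3.5).

## 4. Implementation with a penalized loss

Theorem 3.2 suggests minimizing
$$
\mathcal J(f_\theta)=\mathcal L_{\max}+E_n(f_\theta).
$$
Equivalently, one minimizes $\mathcal L_{\max}+\|f_\theta-P\|_*$ over $\theta$ and an auxiliary polynomial $P\in\mathcal P_n$.

**Corollary 4.1 (Penalized training is quasi-optimal).** *Let $\mathcal M$ be any class of admissible networks, and let $\Theta_nn^2\Delta t\le c$. If $\hat g\in\mathcal M$ satisfies $\mathcal J(\hat g)\le\inf_{\mathcal M}\mathcal J+\zeta$, then*
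$$
\|\hat g-f_h^K\|_*\le C\Theta_n\Big(\inf_{g\in\mathcal M}\|g-f_h^K\|_*+\zeta+e^{-\gamma n}\Big).
$$

*Proof.* Apply (3.2) to $\hat g$. For any $g\in\mathcal M$, use $\mathcal J(\hat g)\le\mathcal J(g)+\zeta$ and apply (3.3) to $g$. ∎

No measure of the complexity of $\mathcal M$ appears. The constants do not depend on $L$ either. The estimates of Section 3 therefore apply at every epoch of the adaptive algorithm of [21] at which the network is admissible, with the IMDE of the current iteration number as the target.

## 5. Examples

The following examples can be computed exactly. In all of them $f$ is constant. The scheme is then exact for $f$, so $f_h^K=f$.

### 5.1. Shear fields

Let $D\ge2$, $\omega\in\{0,1\}$, and
$$
f=\omega e_1,\qquad f_\theta(y)=\omega e_1+\eta\,p(y_1)e_2 .\tag{5.1}
$$
Put $c_i=\sum_ja_{ij}$ if $L\ge1$, and $c_i=0$ if $L=0$. The first component of $f_\theta$ is constant. Hence, for either iteration, the first coordinate of $v_i^L$ in step $k$ is $x_1+\omega(k+c_i)h$. It follows that
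$$
w(x)=\eta\,(Tp)(x_1)\,e_2,\qquad
(Tp)(t)=\frac1s\sum_{k=0}^{s-1}\sum_ib_i\,p\big(t+\omega(k+c_i)h\big).\tag{5.2}
$$

*The term $E_n$ cannot be dropped.* Take $\omega=1$, $s\ge2$ and $p(t)=\cos(2\pi t/\Delta t)$, an aliasing mode like those in [22, 23]. The sum over $k$ in (5.2) vanishes. For $\eta=1/(4\pi\kappa)$ the field is admissible and has zero loss on every data set, yet its error does not tend to zero with $\Delta t$.

*The complex loss can overestimate the error by a power.* Take $\omega=0$, $p(t)=\cos\nu t$ and $\eta=e^{-(1+r)\nu}$. Then $f_\theta$ is bounded by $1$ on $\mathcal B_{1+r}$, its real error is $\eta$, and $\mathcal L_{\max}\le\eta$. In contrast,
$$
\mathcal L_{\mathbb C}=\|w\|_{\mathcal B_1}\ge\eta\cosh\nu\ge\tfrac12\eta^{r/(1+r)}.
$$

### 5.2. Polynomials that are small on the data

Let $f=0$ and $f_\theta=p\,e_1$.

*The factor $\Theta_n$ is attained.* If $\Theta_n<\infty$, choose $p\in\mathcal P_n$ with $\|p\|_{\mathcal Q_1}=1$ and $\|p\|_X=1/\Theta_n$. Then $E_n(f_\theta)=0$. As $\Delta t\to0$ we have $w\to f_\theta$ uniformly, so the ratio of error to loss tends to $\Theta_n$.

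*The sample rate in (3.9) is optimal up to the logarithm.* For any $N$ points, some $p\ne0$ of degree at most $\lfloor N^{1/D}\rfloor$ in each variable vanishes on $X$. Normalize it by $\|p\|_{\mathcal B_{1+r}}=1$. Every training point is an equilibrium of $f_\theta$, so the loss is zero. Expanding $p$ in Legendre polynomials on $\mathcal Q_{1/2}$ and using the growth bound in (B.1) gives $\|p\|_{L^2(\mathcal Q_{1/2})}\ge\exp(-C_DN^{1/D})$.

## Summary

We have characterized when an ODE-net templated on an unrolled implicit scheme is close to its IMDE. Up to an exponentially small term in $n$, this happens exactly when its loss on the training points is small and it is close to a polynomial whose degree $n$ is resolved by the data and the step. The characterization needs no smoothness of the network and no information about it at complex points. The orders of the admissible degree are optimal, both on the whole cube and in the interior.

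Some restrictions remain. The true field is analytic, the data are exact, and the step is small relative to the time scale of $f$, so stiff regimes are not covered. Evaluating $E_n(f_\theta)$ can be expensive in high dimension. Theorem 3.6 assumes $s\ge2$, and particular schemes with $s=1$ may admit better rates. We do not claim that the factor $1/D$ in the interior exponent is optimal.

## Appendix A. Truncation of the IMDE

**Lemma A.1 (The iterates stay close).** *Consider (2.1) with step $z$, in the real or the complex setting. Suppose that $\|g\|\le G$ and $\chi\kappa|z|\,\|g'\|\le1/4$ on the closed ball of radius $2\kappa|z|G$ about $y$. Then all $v_i^l$ are well defined and lie in this ball.*

*Proof.* Let $m_l=\max_i\|v_i^l-y\|$, so that $m_0=0$. Suppose $m_{l-1}\le2\kappa|z|G$. The matrix of the linear system for $v^l$ differs from the identity by at most $1/4$ in norm, so it is invertible. Moreover,
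$$
m_l\le\kappa|z|G+\tfrac14(m_l+m_{l-1}),
$$
which gives $m_l\le2\kappa|z|G$. ∎

*Proof of Lemma 3.1.*

**Step 1: a bound for $\mathcal N_z$.** Let $g(z,y)$ be analytic and bounded by $3/2$ for $|z|<z_0$ and $y\in\mathcal B_R$. Let $0<d<R$ and $z_0\le d/(18\mu\kappa)$. Cauchy's estimate on complex lines gives $\|g'\|\le3/d$ on $\mathcal B_{R-d/2}$.

For $y\in\mathcal B_{R-d}$, Lemma A.1 applies, because $3\kappa|z|\le d/6$ and $3\kappa|z|/d\le1/6$. The stage values are analytic in $(z,y)$ and lie within $3\kappa|z|$ of $y$. Thus $\mathcal N_z[g]$ is analytic and
$$
\|\mathcal N_z[g]\|_{\mathcal B_{R-d}}\le\mu\cdot\frac3d\cdot3\kappa|z|\le\frac12\qquad(|z|<z_0).\tag{A.1}
$$

**Step 2: the coefficients.** By (2.2), $\varphi_z=\int_0^1f\circ\phi_{tz}\,dt$ is analytic and bounded by $1$ for $|z|<r/4$ and $y\in\mathcal B_{1+3r/4}$. Put $a=72\mu\kappa/r$. Fix $k\ge1$, take $d=r/(4k)$ and $z_0=1/(ak)$, and define
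$$
g^0=\varphi_z,\qquad g^{j+1}=\varphi_z-\mathcal N_z[g^j].
$$
By (A.1) and induction, for $j\le k$ the field $g^j$ is analytic and bounded by $3/2$ on $\{|z|<z_0\}\times\mathcal B_{1+3r/4-jd}$. By the triangular structure of (3.1), its Taylor coefficients in $z$ up to order $j$ are $f_0,\dots,f_j$. Cauchy's estimate in $z$, applied to $g^k$, gives
$$
\|f_k\|_{\mathcal B_{1+r/2}}\le\tfrac32(ak)^k.\tag{A.2}
$$

**Step 3: the defect.** For $|z|<z_*=1/(4aK)$, (A.2) yields
$$
\|f_z^K\|_{\mathcal B_{1+r/2}}\le1+\tfrac32\sum_{k\ge1}4^{-k}=\tfrac32 .
$$
Apply (A.1) with $d=r/4$. The function $f_z^K+\mathcal N_z[f_z^K]-\varphi_z$ is then analytic and bounded by $3$ for $|z|<z_*$ and $y\in\mathcal B_{1+r/4}$. By (3.1) it is $O(z^{K+1})$. Since $\gamma_0=1/(4ea)$, we have $h/z_*\le1/e$. Schwarz's lemma bounds its value at $z=h$ by $3e^{-(K+1)}\le3e^{-\gamma_0/h}$.

Finally, if the scheme has order $p_0$, then (3.1) gives $f_k=0$ for $1\le k<p_0$. For $p_0\le k\le K$ we have $(akh)^k\le(ah)^{p_0}k^{p_0}(4e)^{p_0-k}$. Summing over $k$ proves the last claim. ∎

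## Appendix B. Proofs

We use the following classical facts [9]. If a real polynomial $p$ of degree at most $\nu$ satisfies $|p|\le1$ on $[-1,1]$, then the inequalities of Markov and Bernstein give
$$
\max_{[-1,1]}|p'|\le\nu^2,\qquad |p'(0)|\le\nu,\qquad |p(\zeta)|\le(2|\zeta|+1)^\nu\quad(\zeta\in\mathbb C).\tag{B.1}
$$
By Jackson's theorem, an even $2\pi$-periodic function with Lipschitz constant $\Lambda$ is uniformly within $C\Lambda/\nu$ of a cosine polynomial of degree $\nu$.

Throughout, $F=f_h^K$ and $u=f_\theta-F$. We take $\Delta t$ so small that $h\le\gamma_0$ and $\delta+\Delta t<r/4$. By Lemma 3.1 and Cauchy's estimates, $f'$, $F'$ and $F''$ are bounded by $C$ on $\mathcal B_{1+r/4}$. In particular $F$ is admissible for small $\Delta t$.

### B.1. The structure of the residual

**Lemma B.1 (The residual is a local weighted sum of errors).** *For every $x\in\mathcal Q_1$ there are points $z_{ki}\in\mathcal Q(x,\delta)$ such that*
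$$
\Big\|w(x)-\frac1s\sum_{k=0}^{s-1}\sum_ib_i\,u(z_{ki})\Big\|\le C\big(\Delta t\,U+e^{-\gamma_0/h}\big),\qquad
U=\sup_{\mathcal Q(x,\delta)}\big(\|u\|+\chi h\|u'\|\big).
$$

*Proof.* Let $y_k=(\Phi^L_{h,f_\theta})^k(x)$. By (2.3), Lemma A.1 and induction, $\|y_k-x\|\le2\mu kh$ for $k\le s$. Fix $k<s$, and let $v_i^l$ and $\hat v_i^l$ be the stage values for $f_\theta$ and $F$, both started at $y_k$. They lie within $4\kappa h$ of $y_k$, and hence in $\mathcal Q(x,\delta)$. Set $z_{ki}=v_i^L$.

We first compare the two sets of stage values. Let $m_l=\max_i\|v_i^l-\hat v_i^l\|$. For fixed $j,l$, abbreviate
$$
v=v_j^{l-1},\qquad \hat v=\hat v_j^{l-1},\qquad \xi=v_j^l-v,\qquad \hat\xi=\hat v_j^l-\hat v.
$$
The two brackets in (2.1) differ by
$$
u(v)+\chi u'(v)\xi+\big[F(v)-F(\hat v)\big]+\chi\big[F'(v)-F'(\hat v)\big]\xi+\chi F'(\hat v)(\xi-\hat\xi).
$$
Here $\|\xi\|\le8\kappa h$ and $\|\xi-\hat\xi\|\le m_l+m_{l-1}$. For small $h$, therefore,
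$$
m_l\le\kappa h\big[8\kappa U+C(m_l+m_{l-1})\big]\le8\kappa^2hU+\tfrac14(m_l+m_{l-1}).
$$
Since $m_0=0$, we obtain $m_l\le16\kappa^2hU$ for every $l$.

Now put $d_k=(y_{k+1}-\phi_h(y_k))/h$. Then
$$
d_k-\sum_ib_iu(z_{ki})=\sum_ib_i\big[F(v_i^L)-F(\hat v_i^L)\big]+\frac{\Phi^L_{h,F}(y_k)-\phi_h(y_k)}h .
$$
The bound on $m_L$ and Lemma 3.1 give
$$
\Big\|d_k-\sum_ib_iu(z_{ki})\Big\|\le C\big(hU+e^{-\gamma_0/h}\big),\qquad
\|d_k\|\le C\big(U+e^{-\gamma_0/h}\big).\tag{B.2}
$$

Finally we transport these local errors by the true flow. With $t_k=(s-k-1)h$,
$$
\Delta t\,w(x)=\sum_{k=0}^{s-1}\big[\phi_{t_k}(y_{k+1})-\phi_{t_k}(\phi_h(y_k))\big].
$$
Both $y_{k+1}$ and $\phi_h(y_k)$ lie in the convex set $\mathcal Q(x,\delta)$. On this set the variational equation gives $\|\phi_t'-I\|\le C\Delta t$ for $0\le t\le\Delta t$. So the $k$th bracket differs from $hd_k$ by at most $Ch\Delta t\|d_k\|$. Dividing by $\Delta t=sh$ and using (B.2) completes the proof. ∎

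For a polynomial $P$, write $P^\sharp_\sigma(y)=\sup_{\mathcal Q(y,\sigma)}(\|P\|+\|P'\|)$.

**Lemma B.2 (Reduction to a polynomial).** *Every field $g$ that is real at real points, analytic and bounded by $3/2$ on $\mathcal B_{1+r/2}$ satisfies*
$$
E_n(g)\le Ce^{-\gamma n}.\tag{B.3}
$$
*Let $n\Delta t\le1$ and $\mathcal E=E_n(f_\theta)+e^{-\gamma n}$. There is $P\in\mathcal P_n$ with $\|u-P\|_*\le C\mathcal E$ and $\|P\|_\Omega\le C$, such that*
$$
\|w(x)-P(x)\|\le C\big(\Delta t\,P^\sharp_\delta(x)+\mathcal E\big)\qquad(x\in\mathcal Q_1).\tag{B.4}
$$

*Proof.* For $y\in\mathcal B_{1+3r/8}$, the map $\zeta\mapsto g(\zeta y)$ is analytic and bounded by $3/2$ on the disc of radius $(1+r/2)/(1+3r/8)>1$. Hence the Taylor polynomial of $g$ of degree $n$ has error at most $Ce^{-\gamma n}$ on $\mathcal B_{1+3r/8}$. Cauchy's estimate gives a bound of the same form for the derivative of the error on $\Omega$. This proves (B.3).

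Let $P$ be a best approximation of $u$. Then $\|u-P\|_*\le E_n(f_\theta)+E_n(F)\le C\mathcal E$. By (2.3), both $\|u\|_*$ and $\mathcal E$ are at most $C$, so $\|P\|_\Omega\le C$.

In Lemma B.1 we now have
$$
U\le P^\sharp_\delta(x)+C\mathcal E,\qquad \|u(z_{ki})-P(x)\|\le\delta P^\sharp_\delta(x)+C\mathcal E .
$$
Also $e^{-\gamma_0/h}\le e^{-\gamma_0n}$, and we may assume $\gamma\le\gamma_0$. Since $\sum_ib_i=1$, (B.4) follows. ∎

In Appendices B.2–B.4, $P$ and $\mathcal E$ are those of Lemma B.2.

### B.2. Proof of Theorem 3.2 (two-sided estimate)

For $R\ge1$, every $p\in\mathcal P_n$ satisfies
$$
\|p'\|_{\mathcal Q_R}\le2n^2\|p\|_{\mathcal Q_R}.\tag{B.5}
$$
Indeed, let $y\in\mathcal Q_R$ and $\|v\|\le1$. Markov's inequality on the segments from $y$ to $\pm Rv$ gives $\|p'(y)(\pm Rv-y)\|\le2n^2\|p\|_{\mathcal Q_R}$. Subtracting the two vectors proves (B.5).

(a) Let $M=\|P\|_\Omega$. By (B.4) and (B.5),
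$$
\|P\|_X\le\mathcal L_{\max}+C\mathcal E+Cn^2\Delta t\,M.
$$
Every point of $\Omega$ is within $\delta$ of $\mathcal Q_1$, so
$$
M\le\Theta_n\|P\|_X+2n^2\delta M\le\Theta_n(\mathcal L_{\max}+C\mathcal E)+C\Theta_nn^2\Delta t\,M.
$$
For small $c$, the coefficient of $M$ on the right is at most $1/2$. Therefore
$$
M\le(1+C\Theta_nn^2\Delta t)\,\Theta_n(\mathcal L_{\max}+C\mathcal E).
$$
Since $\|u\|_*\le(1+2n^2h)M+C\mathcal E$, this proves (3.2).

(b) Lemma B.1 gives $\mathcal L_{\max}\le C(\|u\|_*+e^{-\gamma_0n})$. By (B.3),
$$
E_n(f_\theta)\le\|u\|_*+E_n(F)\le\|u\|_*+Ce^{-\gamma n}.
$$

(c) By (B.5) and density, $\|p\|_{\mathcal Q_1}\le\|p\|_X+2n^2\rho\|p\|_{\mathcal Q_1}$. Thus $\Theta_n\le(1-2n^2\rho)^{-1}\le1+4n^2\rho$ when $n^2\rho\le1/4$. Insert this bound in the proof of (a). ∎

### B.3. Proof of Theorem 3.3 (interior estimate)

We suppress the boundary by a polynomial weight, the Landau kernel. Fix $y_0\in\mathcal Q_{1/2}$ and put
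$$
\psi(y)=\Big(1-\frac{|y-y_0|^2}{9D}\Big)^n,\qquad S=\psi P\in\mathcal P_{3n}.
$$
On $\mathcal Q_1$ the expression in parentheses lies in $[3/4,1]$, and direct differentiation gives $\|\psi'\|\le n\psi$. Outside $\mathcal Q_{3/4}$ we have $|y-y_0|\ge1/4$. Since $\|P\|_\Omega\le C$,
$$
\|S(y)\|\le Ce^{-n/(144D)}\qquad(y\in\mathcal Q_1\setminus\mathcal Q_{3/4}).\tag{B.6}
$$

Let $\sigma=\rho+\delta\le C\tau$. For small $c$ we have $n\sigma\le1/8$. If $y\in\mathcal Q_{3/4}$ and $x\in X\cap\mathcal Q(y,\rho)$, then (B.4) implies
$$
\|P(y)\|\le\|w(x)\|+C\mathcal E+C\tau P^\sharp_\sigma(y).
$$
For $z\in\mathcal Q(y,\sigma)\subset\mathcal Q_{7/8}$ we have
$$
\psi(y)\le e^{n\sigma}\psi(z),\qquad \psi(z)\|P'(z)\|\le\|S'(z)\|+n\|S(z)\|.
$$
Multiplying the bound for $\|P(y)\|$ by $\psi(y)$ therefore gives
$$
\|S(y)\|\le\psi(y)\big(\|w(x)\|+C\mathcal E\big)+C\tau\sup_{\mathcal Q(y,\sigma)}\big(n\|S\|+\|S'\|\big).\tag{B.7}
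$$

Let $M=\|S\|_{\mathcal Q_1}$. Bernstein's inequality on the segments $z+tv$, with $|t|\le1/8$ and $\|v\|\le1$, shows that $\|S'\|_{\mathcal Q_{7/8}}\le24nM$. Together, (B.6) and (B.7) yield
$$
M\le\mathcal L_{\max}+C\mathcal E+Ce^{-n/(144D)}+Cn\tau M.
$$
Absorb the last term, and use $\|u(y_0)\|\le\|S(y_0)\|+C\mathcal E\le M+C\mathcal E$. As $y_0$ was arbitrary, (3.5) follows. ∎

### B.4. Proof of Theorem 3.4 (mean-square loss)

Taylor's formula gives, for any polynomial $p$,
$$
\sup_{\mathcal Q(y,\sigma)}|p|\le\sum_\alpha\frac{\sigma^{|\alpha|}}{\alpha!}|\partial^\alpha p(y)|.\tag{B.8}
$$
We also use $\|p'\|\le\sum_i|\partial_ip|$.

(a) Write $L^2=L^2(\mathcal Q_1)$. The $L^2$ Markov inequality on $[-1,1]$ states that $\|p'\|_{L^2}\le\sqrt3\,n^2\|p\|_{L^2}$ in degree $n$ [20]. Applied in each variable, it gives $\|\partial^\alpha P\|_{L^2}\le(2n^2)^{|\alpha|}\|P\|_{L^2}$.

Condition (3.6) passes from scalar to vector polynomials by summing squares. Apply it to each derivative in (B.8), for $P$ and for each $\partial_iP$. This gives
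$$
\|P^\sharp_\delta\|_{\ell^2(X)}\le\tfrac54e^{2Dn^2\delta}(1+2Dn^2)\|P\|_{L^2}\le CDn^2\|P\|_{L^2}.
$$
By (B.4) and $|\cdot|\le\sqrt D\,\|\cdot\|$,
$$
\|w-P\|_{\ell^2(X)}\le CD^{3/2}n^2\Delta t\,\|P\|_{L^2}+C\sqrt D\,\mathcal E\le\varepsilon\|P\|_{L^2}+C\sqrt D\,\mathcal E .
$$
One more use of (3.6) gives
$$
\big|\mathcal L_{\rm rms}-\|P\|_{L^2}\big|\le2\varepsilon\|P\|_{L^2}+C\sqrt D\,\mathcal E.
$$
The claim follows because $\|u-P\|_{L^2}\le C\sqrt D\,\mathcal E$.

(b) For $y\in\mathcal Q_{3/4}$, let $\ell(y)=\min\{|w(x)|:x\in X\cap\mathcal Q(y,\rho)\}$. A minimum is at most an average, so
$$
\int_{\mathcal Q_{3/4}}\ell^2\,dy\le\frac{(2\rho)^D}{\beta N\rho^D}\sum_{x\in X}|w(x)|^2=\frac{2^D}\beta\,\mathcal L_{\rm rms}^2 .\tag{B.9}
$$

Take $\psi,S,\sigma$ as in Appendix B.3. For a univariate polynomial $p$ of degree at most $\nu$,
$$
\int_{-1}^1(1-t^2)^k|p^{(k)}|^2\,dt\le(\nu+\tfrac12)^{2k}\int_{-1}^1|p|^2\,dt.
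$$
Indeed, the $k$th derivatives of the Legendre polynomials are orthogonal for the weight $(1-t^2)^k$. For the Legendre polynomial of degree $j\ge k$, the ratio of the two integrals is $(j+k)!/(j-k)!\le(j+\frac12)^{2k}$.

Since $1-t^2\ge7/16$ on $[-3/4,3/4]$, applying this inequality in each variable with $\nu=3n$ gives
$$
\int_{\mathcal Q_{3/4}}|\partial^\alpha S|^2\,dy\le(6n)^{2|\alpha|}\int_{\mathcal Q_1}|S|^2\,dy.
$$
By (B.8), the last term of (B.7) therefore has $L^2(\mathcal Q_{3/4})$ norm at most $C_Dn\tau\|S\|_{L^2(\mathcal Q_1)}$.

In (B.7), choose $x$ to attain $\ell(y)$. Square and integrate, using (B.6) outside $\mathcal Q_{3/4}$. For $n\tau\le c_D$ the term containing $S$ can be absorbed, and we get
$$
\int_{\mathcal Q_1}\psi^2|P|^2\,dy\le C_D\int_{\mathcal Q_{3/4}}\psi^2(\ell^2+\mathcal E^2)\,dy+C_De^{-n/(72D)}.\tag{B.10}
$$

Now integrate over the center $y_0\in\mathcal Q_{1/2}$, on which $P$ and $\ell$ do not depend. Let $W(y)=\int_{\mathcal Q_{1/2}}\psi(y)^2\,dy_0$. The bound $\psi\le e^{-n|y-y_0|^2/(9D)}$ gives $W\le C_Dn^{-D/2}$ on $\mathcal Q_1$. Since $\psi\ge35/36$ when $\|y-y_0\|\le1/(2\sqrt n)$, we also have $W\ge c_Dn^{-D/2}$ on $\mathcal Q_{1/2}$. Thus (B.9) and (B.10) imply
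$$
\|P\|_{L^2(\mathcal Q_{1/2})}^2\le C_D\big(\beta^{-1}\mathcal L_{\rm rms}^2+\mathcal E^2+n^{D/2}e^{-n/(72D)}\big).
$$
The power of $n$ is absorbed by reducing the exponent. Replacing $P$ by $u$ costs $C_D\mathcal E$. ∎

### B.5. Proof of Corollary 3.5 (analytic networks)

By Cauchy's estimate, $f_\theta$ is admissible for small $\Delta t$. By (B.3), $E_n(f_\theta)\le Ce^{-\gamma n}$.

For (a), take $n=\lfloor\sqrt{c'\varepsilon/\tau}\rfloor$ in (3.4) and $n=\lfloor c'\varepsilon/\tau\rfloor$ in (3.5), with $c'$ sufficiently small. The condition $\tau\le c\varepsilon$ ensures $n\ge1$.

For (b), let $\rho^D=16\log N/(\beta N)$, with $N$ large enough that $\rho\le1/4$. Consider the cells of the lattice $\rho\mathbb Z^D$ that lie in $\mathcal Q_1$. There are at most $(2/\rho)^D\le N$ of them, because $2^D\beta\le1$. Each has expected occupancy at least $\beta N\rho^D$. By Chernoff's bound, a given cell contains fewer than $\beta N\rho^D/2$ points with probability at most $e^{-\beta N\rho^D/8}=N^{-2}$.

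Every cube $\mathcal Q(y,\rho)$ with $y\in\mathcal Q_{3/4}$ contains one of these cells. So with probability at least $1-1/N$, Theorem 3.4(b) applies with $\beta/2$ in place of $\beta$. Taking $n=\lfloor c_D/(\Delta t+\rho)\rfloor$, with the constant of that theorem, gives (3.9). ∎

### B.6. Proof of Theorem 3.6 (optimality)

We use the fields (5.1). Take $t_0=1$ for the first assertion and $t_0=0$ for the second. Put
$$
\lambda=\max\{\Delta t,\rho\}\ge\tau/2,\qquad \varepsilon=\frac1{4A\mu(2+\kappa)},\qquad G(t)=V\Big(\frac{t-t_0}\lambda\Big),
$$
where $V$ is chosen as follows.

*If $\Delta t\ge\rho$*, take $\omega=1$ and $V(\xi)=\cos(2\pi\xi)(1-\varepsilon|\xi|)_+$. In (5.2), the variable $\xi$ is shifted by $(k+c_i)/s$, which has modulus at most $1+\kappa$. These shifts change the second factor of $V$ by at most $(1+\kappa)\varepsilon$. The cosines sum to zero over $k$, since $s\ge2$. Hence $|TG|\le\mu(1+\kappa)\varepsilon$ everywhere, and $X$ may be arbitrary.

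*If $\Delta t<\rho$*, take $\omega=0$ and $V(\xi)=(1-|\xi|)_+$. Let $X$ be a finite $\rho$-dense product grid with $|x_1-t_0|\ge\rho$ for all $x\in X$. Then $TG(x_1)=G(x_1)=0$ on $X$.

In both cases $|G|\le1$, $G(t_0)=1$, $G$ has Lipschitz constant at most $8/\lambda$, and $G$ is supported in $|t-t_0|\le\lambda/\varepsilon$. So the even function $\vartheta\mapsto G((1+\delta)\cos\vartheta)$ has Lipschitz constant at most $C/\lambda$. If $t_0=1$, then on its support
$$
\sin^2\vartheta\le2(1-\cos\vartheta)\le2(\delta+\lambda/\varepsilon)\le C_A\lambda,
$$
and the Lipschitz constant improves to $C_A/\sqrt\lambda$.

Jackson's theorem now gives an algebraic polynomial $p$ with $|p-G|\le\varepsilon$ on $[-1-\delta,1+\delta]$. Its degree $\nu$ is at most $C_A/\sqrt\tau$ if $t_0=1$, and at most $C_A/\tau$ if $t_0=0$. This interval contains all the points used in (5.2). Therefore
$$
p(t_0)\ge\frac34,\qquad \sup_{x\in X}|Tp(x_1)|\le\mu(2+\kappa)\varepsilon=\frac1{4A}.
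$$

Set $\eta=\frac12(2r+3)^{-\nu}$. By (B.1), $f_\theta$ is bounded by $1$ on $\mathcal B_{1+r}$. Since $f_h^K=f$, formula (5.2) gives
$$
\|(f_\theta-f_h^K)(t_0e_1)\|-A\mathcal L_{\max}\ge\frac\eta2=\frac14(2r+3)^{-\nu}.
$$
The two bounds on $\nu$ give the two assertions. ∎
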